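\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\PT}{\widetilde{\mathcal{P}}}
\newcommand{\EP}{\mathbb{E}_{\mathcal{P}}}
\newcommand{\ET}{\mathbb{E}_{\widetilde{\mathcal{P}}}}
\newcommand{\ap}{\mathtt{A}}
\newcommand{\Yt}{\mathscr{Y}_t}
\newcommand{\NT}{\mathbb{N}_T}

\begin{document}

\title{\textbf{Asymptotic Optimality of Discrete Time}\\
\textbf{Approximate Nonlinear Filters From Uniform Continuity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the approximation of the Minimum Mean Squared Error (MMSE)
filter of a compactly supported process observed in conditionally Gaussian
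noise. Kalogerias and Petropulu proved that a stochastically convergent
approximation of the state yields approximate filters that converge
uniformly over a finite horizon and over an explicit event of probability
close to one. We give a short, self-contained proof of their theorem, with
the same event and the same probability bound. After centering at the
optimal filter, the error is controlled by the increments of one continuous
function on a compact set. No estimates for determinants, inverse matrices
or products of likelihoods are needed, and continuity of the observation
model replaces the original Lipschitz assumptions.
\end{abstract}

\noindent\textbf{Keywords.} Approximate Nonlinear Filtering, Partially
Observable Systems, Change of Measure, $\mathcal{C}$-Weak Convergence,
Uniform Continuity.

\section{Introduction}

A nonlinear filter estimates the current value of a hidden process from the
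noisy measurements collected so far. Under the MMSE criterion the best
estimate is a conditional expectation, which can seldom be computed exactly.
A common remedy is to keep the measurements and to substitute a more
tractable process, such as a quantized state, into the formula for the
filter. One then needs to know that the resulting estimate approaches the
optimal one as the substitute improves.

For conditionally Gaussian measurements of an arbitrary compactly supported
state, this was established by Kalogerias and Petropulu
\cite[Theorem~3]{KP}. They showed that the convergence is uniform up to any
finite time $T$, on an explicit event of probability at least
$1-(T+1)^{1-CN}e^{-CN}$. Here $N$ is the dimension of the measurements and
$C\ge1$ is arbitrary. The result is the basis of their later study of grid
based filters \cite{KPgrid}. Its proof, the only one we know of in the
literature, passes through nine lemmata. These include Lipschitz estimates
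for determinants and inverses, a telescoping inequality for products, and a
perturbation bound for the likelihood.

In this paper we prove the same theorem from two short lemmata. The first
uses Markov's inequality to confine the observations to a compact set with
the required probability. The second bounds the filtering error on any
compact set of observations, by means of a single identity. It uses only
that the likelihood ratio is continuous and positive. No result of
\cite{KP} is assumed.

The ingredients are classical, and the contribution is the observation that
they suffice. Substituting an approximate signal into the filter is
Kushner's method; see \cite{KD}. The formulation of the problem and the
choice of the event are those of \cite{KP}. Centering a ratio of
expectations at its limit is a familiar step in the analysis of importance
sampling; see, for example, \cite{Geweke}. The principle behind our key
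lemma is that weak convergence is uniform over bounded equicontinuous
families of functions. It is due to Ranga Rao \cite{Rao}, and a variant is
applied to filters in \cite[Lemma~1]{KSY}. We do not need that theorem,
because the state and its approximation are already defined on one
probability space and can be compared directly.

The closest general stability result is that of Sprungk \cite{Sprungk}: on
a bounded space, and for a Lipschitz likelihood, the posterior is locally
Lipschitz in the prior for the Wasserstein distance. It offers another
route to the theorem, once the Lipschitz constant of the likelihood and the
normalizing constant have been bounded uniformly in the observations. Our
argument needs neither that stability theorem nor a Lipschitz bound. Other
related results are the error bounds for quantized filters in \cite{PP},
the convergence in distribution of conditional expectations in
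\cite{Goggin}, and the continuity of the filter in a Markov model, for
fixed observations, in \cite[Lemma~2.4]{CLM}.

Section~2 describes the model, and Section~3 states the theorem. Section~4
contains the proof, and Section~5 concludes.

\emph{Notation}: We write $\NT=\{0,\ldots,T\}$, $\|\cdot\|$ for the
Euclidean norm, $\lambda_{max}$ for the largest eigenvalue, and
$\phi(\cdot\,;\mathbf{m},\mathbf{C})$ for the Gaussian density on
$\mathbb{R}^N$ with mean $\mathbf{m}$ and covariance $\mathbf{C}$. The
letters $X,Y$ denote random paths, while $x=(x_0,\ldots,x_T)$ and
$y=(y_0,\ldots,y_T)$ denote deterministic ones.

\section{System Model \& Technical Preliminaries}

\subsection{Hidden Model: Definitions \& Assumptions}

Fix a finite horizon $T$, a probability space $(\Omega,\mathscr{F},\PP)$
and a compact set $\mathcal{Z}\subset\mathbb{R}^M$. The state
$X=(X_0,\ldots,X_T)$ takes values in $\mathcal{S}=\mathcal{Z}^{T+1}$ and
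has an arbitrary law. The observations
$Y=(\mathbf{y}_0,\ldots,\mathbf{y}_T)$ are
\begin{equation}\label{eq:model}
\mathbf{y}_t=\boldsymbol{\mu}_t(X_t)
+\sqrt{\mathbf{C}_t(X_t)}\,\mathbf{u}_t\in\mathbb{R}^N,
\qquad t\in\NT,
\end{equation}
where the $\mathbf{u}_t$ are standard Gaussian vectors and
$X,\mathbf{u}_0,\ldots,\mathbf{u}_T$ are independent. Let
$\Yt=\sigma\{\mathbf{y}_0,\ldots,\mathbf{y}_t\}$.

\medskip
\noindent\textbf{Assumption 1: (Continuity)} For each $t\in\NT$, the maps
$\boldsymbol{\mu}_t$ and $\mathbf{C}_t$ are continuous on $\mathcal{Z}$,
and $\mathbf{C}_t(z)$ is positive definite for every $z\in\mathcal{Z}$.
\medskip

By compactness, there are finite constants $\mu_{sup}\ge0$ and
$\lambda_{sup}\ge1$ such that $\|\boldsymbol{\mu}_t(z)\|\le\mu_{sup}$ and
$\lambda_{max}(\mathbf{C}_t(z))\le\lambda_{sup}$ for all $t\in\NT$ and
$z\in\mathcal{Z}$. Fix any such constants and put
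\[
\gamma=5\lambda_{sup}(1+\mu_{sup})^2 .
\]
In \cite{KP}, the maps $\boldsymbol{\mu}_t$ and $\mathbf{C}_t$ are bounded
and Lipschitz, uniformly in $t$, and all eigenvalues of $\mathbf{C}_t$
exceed one. Assumption~1 then holds, and the constants $\mu_{sup}$,
$\lambda_{sup}$ and $\gamma$ of that paper are admissible here.

\subsection{Change of Measure \& Filters}

For $t\in\NT$, the likelihood ratio
\[
\Lambda_t(x,y)=\prod_{i=0}^{t}
\frac{\phi\bigl(y_i;\boldsymbol{\mu}_i(x_i),\mathbf{C}_i(x_i)\bigr)}
{\phi(y_i;\mathbf{0},\mathbf{I})}
\]
is \emph{continuous and strictly positive} on
$\mathcal{S}\times\mathbb{R}^{N(T+1)}$, by Assumption~1.

Let $\PT$ be any probability measure equivalent to $\PP$ under which $X$
keeps its law, while $Y$ is standard Gaussian and independent of
$X$.\footnote{In \cite{KP}, one reference measure is used for all times.
Only the state, its approximations and the observations up to time $T$
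enter the theorem, and equivalence is needed only on the $\sigma$-algebra
that they generate.} One such measure is
$\mathrm{d}\PT=\Lambda_T(X,Y)^{-1}\,\mathrm{d}\PP$, because dividing the
conditional density of $Y$ given $X=x$ by $\Lambda_T(x,\cdot)$ leaves the
standard Gaussian density.

Up to a positive factor that does not involve $x$, the function
$\Lambda_t(x,\cdot)$ is the conditional density under $\PP$ of
$(\mathbf{y}_0,\ldots,\mathbf{y}_t)$ given $X=x$. Since $X$ has the same
law under both measures, Bayes' rule gives the optimal filter as
\begin{equation}\label{eq:F}
\EP\{X_t\mid\Yt\}=F_t(Y),\qquad
F_t(y)=\frac{\ET\{X_t\Lambda_t(X,y)\}}{\ET\{\Lambda_t(X,y)\}} .
\end{equation}

\subsection{$\mathcal{C}$-Weak Convergence}

In \cite{KP}, $\mathcal{C}$-weak convergence to the state means that the
conditional law of the approximation, given $X_t$, almost surely converges
weakly to the point mass at $X_t$. We use this condition in its test
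function form.

\begin{defn}\label{def:C}
\textbf{(Conditionally Weak Convergence)} A sequence
$\{X_t^\ap\}_{\ap\in\mathbb{N}}$ of $\mathcal{Z}$-valued random vectors
converges \emph{$\mathcal{C}$-weakly to $X_t$, given $X_t$}, if for every
continuous $f:\mathcal{Z}\to\mathbb{R}$,
\[
\EP\{f(X_t^\ap)\mid X_t\}\longrightarrow f(X_t)
\quad\text{as }\ap\to\infty,\qquad\PP\text{-a.s.}
\]
\end{defn}

\section{Problem Formulation \& Statement of the Main Result}

An \emph{approximation} of resolution $\ap\in\mathbb{N}$ is an
$\mathcal{S}$-valued random path $X^\ap=(X_0^\ap,\ldots,X_T^\ap)$ that is
independent of $Y$ under $\PT$. The approximate filtering operator of
\cite{KP} is
\[
\mathcal{E}^\ap(X_t\mid\Yt)=
\frac{\ET\{X_t^\ap\Lambda_t(X^\ap,Y)\mid\Yt\}}
{\ET\{\Lambda_t(X^\ap,Y)\mid\Yt\}} .
\]
The function $\Lambda_t$ involves only the observations up to time $t$. By
independence, these conditional expectations are therefore obtained by
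fixing the observations and averaging over $X^\ap$. That is,
\begin{equation}\label{eq:FA}
\mathcal{E}^\ap(X_t\mid\Yt)=F_t^\ap(Y),\qquad
F_t^\ap(y)=\frac{\ET\{X_t^\ap\Lambda_t(X^\ap,y)\}}
{\ET\{\Lambda_t(X^\ap,y)\}} .
\end{equation}
We work with the versions \eqref{eq:F} and \eqref{eq:FA}. For any other
versions, it suffices to remove one null set from the event below, since
there are only countably many pairs $(t,\ap)$.

\begin{thm}\label{thm:main}
\textbf{\textup{(Convergence of the Approximate Filters; cf.\
\cite[Theorem~3]{KP})}} Let Assumption~1 hold, together with one of the
following conditions as $\ap\to\infty$:
\begin{itemize}
\item[(a)] $X_t^\ap\to X_t$ $\mathcal{C}$-weakly, given $X_t$, for each
$t\in\NT$;
\item[(b)] $X_t^\ap\to X_t$ in $\PP$-probability, for each $t\in\NT$.
\end{itemize}
Then, for every $C\ge1$, the event
\[
\widehat{\Omega}_T=\Bigl\{\max_{t\in\NT}\|\mathbf{y}_t\|^2
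<\gamma CN\bigl(1+\log(T+1)\bigr)\Bigr\}
\]
satisfies
\begin{equation}\label{eq:prob}
\min\bigl\{\PP(\widehat{\Omega}_T),\PT(\widehat{\Omega}_T)\bigr\}
\ge1-(T+1)^{1-CN}e^{-CN},
\end{equation}
and
\begin{equation}\label{eq:conv}
\lim_{\ap\to\infty}\ \sup_{t\in\NT}\ \sup_{\omega\in\widehat{\Omega}_T}
\bigl\|\mathcal{E}^\ap(X_t\mid\Yt)-\EP\{X_t\mid\Yt\}\bigr\|(\omega)=0 .
\end{equation}
\end{thm}

\begin{rem}
The statement in \cite{KP} asserts that such an event exists, and its proof
identifies the event as $\widehat{\Omega}_T$. Existence alone would follow
from pointwise convergence and Egoroff's theorem. We include the
identification, which shows that one explicit event serves all
approximating sequences.
\end{rem}

For example, let $X_t^\ap$ be a nearest neighbor of $X_t$ in a finite grid
in $\mathcal{Z}$ whose mesh tends to zero. Then $X^\ap$ is a function of
$X$, so it is independent of $Y$ under $\PT$, and (b) holds.

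In general, $\widehat{\Omega}_T$ cannot be replaced by an event of
probability one. Take $T=0$, $\mathcal{Z}=[0,2]$, $X_0$ uniform on $[0,1]$
and $\mathbf{y}_0=X_0+2\mathbf{u}_0\in\mathbb{R}$. For $\ap\ge1$, let
$X_0^\ap=2$ if $X_0\le1/\ap$, and $X_0^\ap=X_0$ otherwise. Then (b) holds
and $F_0\le1$. However, $\Lambda_0(x,y)$ is proportional in $x$ to
$e^{xy/4-x^2/8}$, so $F_0^\ap(y)\to2$ as $y\to\infty$, for every $\ap$.

\section{Proof of Theorem \ref{thm:main}}

Throughout, let $r=CN(1+\log(T+1))$, so that $r\ge N\ge1$.

\subsection{A Preliminary Result}

\begin{lem}\label{lem:tail}
\textbf{\textup{(Size of the Observations)}} The bound \eqref{eq:prob}
holds.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
A standard Gaussian vector $\mathbf{u}\in\mathbb{R}^N$ satisfies
$\mathbb{E}\{e^{2\|\mathbf{u}\|^2/5}\}=5^{N/2}\le e^{r}$. By Markov's
inequality, the event $\|\mathbf{u}\|^2\ge5r$ has probability at most
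$e^{-r}$. Hence, outside an event of $\PP$-probability at most
$(T+1)e^{-r}=(T+1)^{1-CN}e^{-CN}$, equation \eqref{eq:model} gives
\[
\|\mathbf{y}_t\|<\mu_{sup}+\sqrt{5\lambda_{sup}r}\le\sqrt{\gamma r},
\qquad t\in\NT .
\]
Under $\PT$, the $\mathbf{y}_t$ are themselves standard Gaussian, and the
same union bound applies because $\gamma\ge5$.
\end{proof}

\subsection{The Key Lemma}

\begin{lem}\label{lem:key}
\textbf{\textup{(A Modulus of Continuity for the Filter)}} Let $t\in\NT$,
and let $\mathcal{K}\subset\mathbb{R}^{N(T+1)}$ be nonempty and compact.
There is a bounded nondecreasing function $w:[0,\infty)\to[0,\infty)$, with
$w(\delta)\to0$ as $\delta\to0$, such that every approximation satisfies
\[
\sup_{y\in\mathcal{K}}\|F_t^\ap(y)-F_t(y)\|
\le\ET\bigl\{w(\|X^\ap-X\|)\bigr\}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:key}]
On the compact set $\mathcal{S}\times\mathcal{K}$, the continuous positive
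function $\Lambda_t$ is bounded and has a minimum $c>0$. By bounded
convergence, $F_t$ is continuous on $\mathcal{K}$. Thus
\[
h(x,y)=\bigl(x_t-F_t(y)\bigr)\Lambda_t(x,y)
\]
is continuous on $\mathcal{S}\times\mathcal{K}$, hence bounded and
uniformly continuous. It follows that
\[
w(\delta)=\frac1c\sup\bigl\{\|h(x,y)-h(x',y)\|:\
x,x'\in\mathcal{S},\ \|x-x'\|\le\delta,\ y\in\mathcal{K}\bigr\}
\]
is bounded, nondecreasing, and tends to zero with $\delta$. By
\eqref{eq:F}, $\ET\{h(X,y)\}=0$. Together with \eqref{eq:FA}, this gives
\begin{equation}\label{eq:identity}
F_t^\ap(y)-F_t(y)
=\frac{\ET\{h(X^\ap,y)-h(X,y)\}}{\ET\{\Lambda_t(X^\ap,y)\}} .
\end{equation}
For $y\in\mathcal{K}$, the numerator has norm at most
$c\,\ET\{w(\|X^\ap-X\|)\}$, and the denominator is at least $c$.
\end{proof}

\subsection{Finishing the Proof of Theorem \ref{thm:main}}

First, (a) implies (b). Indeed, applying Definition~\ref{def:C} to
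$\|z\|^2$ and to the coordinates of $z$ gives
\[
\EP\{\|X_t^\ap-X_t\|^2\mid X_t\}
=\EP\{\|X_t^\ap\|^2\mid X_t\}
-2\bigl\langle X_t,\EP\{X_t^\ap\mid X_t\}\bigr\rangle+\|X_t\|^2
\longrightarrow0
\]
almost surely, so $\EP\{\|X_t^\ap-X_t\|^2\}\to0$ by bounded convergence.

Now assume (b). Since $T$ is finite, $\|X^\ap-X\|\to0$ in
$\PP$-probability, and hence in $\PT$-probability, because $\PT\ll\PP$. On
$\widehat{\Omega}_T$, the path $Y$ lies in the compact set
$\mathcal{K}=\{y:\max_{t\in\NT}\|y_t\|^2\le\gamma r\}$. For each $t\in\NT$
and $\delta>0$, Lemma~\ref{lem:key} therefore yields
\[
\sup_{\omega\in\widehat{\Omega}_T}\|F_t^\ap(Y)-F_t(Y)\|(\omega)
\le w(\delta)+(\sup w)\,\PT\bigl(\|X^\ap-X\|>\delta\bigr).
\]
Let $\ap\to\infty$, and then $\delta\to0$. As there are finitely many $t$,
this proves \eqref{eq:conv}. The bound \eqref{eq:prob} is
Lemma~\ref{lem:tail}, so the proof is complete.\hfill$\blacksquare$

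\medskip
The following two by-products are not needed for the theorem.

\begin{rem}
The proof in \cite{KP} also gives an error bound that is linear in the mean
approximation error. Lemma~\ref{lem:key} recovers such a bound when
$\boldsymbol{\mu}_t$ and $\mathbf{C}_t$ are Lipschitz. The Gaussian density
is smooth in its argument, its mean and its positive definite covariance,
so it is Lipschitz on the compact convex hull of the values that occur.
Consequently $h$, a finite product of bounded Lipschitz functions of $x$,
is Lipschitz in $x$ uniformly over $y\in\mathcal{K}$. Thus
$w(\delta)\le\kappa\delta$ for all $t\in\NT$, with $\kappa$ independent of
$\ap$, and the double supremum in \eqref{eq:conv} is at most
$\kappa\sum_{t\in\NT}\ET\{\|X_t^\ap-X_t\|\}$. Unlike \cite{KP}, we do not
track the dependence of this constant on $T$ and $N$.
\end{rem}

\begin{rem}
The functions $F_t$ and $F_t^\ap$ depend only on the $\PT$-laws of $X$ and
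$X^\ap$, so the proof of Lemma~\ref{lem:key} applies to any coupling of
these laws. By Skorokhod's representation theorem
\cite[Theorem~6.7]{Bill}, a weakly convergent sequence of probability
measures on $\mathcal{S}$ and its limit are the laws of an almost surely
convergent sequence of random elements and its limit. Hence
\eqref{eq:conv} also holds if the $\PT$-law of the whole path $X^\ap$
merely converges weakly to the law of $X$.
\end{rem}

\section{Conclusion}

The convergence theorem of Kalogerias and Petropulu follows from the
identity \eqref{eq:identity}, uniform continuity on a compact set, and
Markov's inequality. The Gaussian form of the noise matters only for the
explicit probability of $\widehat{\Omega}_T$. The convergence itself rests
on the continuity and positivity of the likelihood ratio, and is uniform on
every bounded set of observation paths.

\begin{thebibliography}{99}

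\bibitem{KP}
D.~S. Kalogerias and A.~P. Petropulu, ``Asymptotically optimal discrete
time nonlinear filters from stochastically convergent state process
approximations,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
Numbering refers to the extended version, arXiv:1411.6719, May 2016.

\bibitem{KPgrid}
D.~S. Kalogerias and A.~P. Petropulu, ``Grid based nonlinear filtering
revisited: Recursive estimation \& asymptotic optimality,''
arXiv:1604.02631, 2016.

\bibitem{KD}
H.~J. Kushner and P.~Dupuis, \emph{Numerical Methods for Stochastic Control
Problems in Continuous Time}, 2nd~ed. Springer, 2001.

\bibitem{Geweke}
J.~Geweke, ``Bayesian inference in econometric models using Monte Carlo
integration,'' \emph{Econometrica}, vol.~57, no.~6, pp.~1317--1339, 1989.

\bibitem{Rao}
R.~Ranga Rao, ``Relations between weak and uniform convergence of measures
with applications,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2,
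pp.~659--680, 1962.

\bibitem{KSY}
A.~D. Kara, N.~Saldi, and S.~Y\"uksel, ``Weak Feller property of non-linear
filters,'' arXiv:1812.05509, 2018.

\bibitem{Sprungk}
B.~Sprungk, ``On the local Lipschitz stability of Bayesian inverse
problems,'' \emph{Inverse Problems}, vol.~36, 2020; arXiv:1906.07120.

\bibitem{PP}
G.~Pag\`es and H.~Pham, ``Optimal quantization methods for nonlinear
filtering with discrete-time observations,'' \emph{Bernoulli}, vol.~11,
no.~5, pp.~893--932, 2005.

\bibitem{Goggin}
E.~M. Goggin, ``Convergence in distribution of conditional expectations,''
\emph{Ann. Probab.}, vol.~22, no.~2, 1994.

\bibitem{CLM}
D.~Crisan, A.~L\'opez-Yela, and J.~M\'iguez, ``Stable approximation schemes
for optimal filters,'' arXiv:1809.00301, 2018.

\bibitem{Bill}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. Wiley,
1999.

\end{thebibliography}

\end{document}
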